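# The Exact Price of Rare Best Responses for Independent Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard finite-time guarantees for independent natural policy gradient (NPG) in Markov potential games grow linearly in $1/c$, where $c$ is the least probability that an agent assigns to its current best responses. This paper determines how the running time actually depends on $c$. For potential games with potential in $[0,1]$ and step size $\eta\le 1/2$, the worst-case number of iterates that are not $\epsilon$-Nash equilibria is
$$\Theta\left(\frac{1}{\eta\epsilon^4}\log^2\Big(1+\frac{\epsilon}{\sqrt c}\Big)\right),$$
uniformly over all small $\epsilon$ and $c$. The known order $1/(c\epsilon^2)$ is therefore optimal when $c\ge\epsilon^2$. Below that point, the dependence on $c$ is only a squared logarithm. The upper bound extends to Markov potential games. It needs no suboptimality gap or isolation of stationary points, and it does not depend on the number of agents or actions.

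## 1 Introduction

Markov potential games (MPGs) are a standard model of multi-agent reinforcement learning with aligned incentives. Independent NPG is one of the simplest algorithms for them: each agent reweights its actions by the exponential of their advantages. Because the update is multiplicative, a profitable action with very small probability has little immediate effect. The agents can then remain far from a Nash equilibrium (NE) while hardly moving.

Existing analyses account for this through the constant $c$, the least probability given to the best responses along the trajectory. Zhang et al. [14] proved an iteration complexity of order $1/(c\epsilon^2)$. Sun, Liu, Zhou, Kumar and Shahrampour [12] obtained order $1/(c\delta\epsilon)$ when the best and second-best actions are separated by a gap $\delta$. They identify $1/c$ as a limitation that may be hard to avoid without losing speed. It is a serious one. With a uniform initial policy over exponentially many actions, such as the paths of a network, $c$ can be exponentially small before the first update.

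A single agent does much better, since its complexity is logarithmic in the inverse initial probability of the optimal actions [1]. This suggests the following question.

> *If best responses always have probability at least $c$, how long can independent NPG stay away from equilibrium?*

**Table 1.** Iteration complexity of unregularized independent NPG for $\phi_{\max}=1$. The symbols are defined in Section 2.

| Source | Setting | Iteration complexity |
|---|---|---|
| Zhang et al. [14] | MPG, isolated stationary points | $O\Big(\frac{nM}{(1-\gamma)^3c\epsilon^2}\Big)$ |
| Sun et al. [12] | As above, with $\delta_K>0$ | $O\Big(\frac{\sqrt nM}{(1-\gamma)^2c\delta_K\epsilon}\Big)$ |
| Theorem 3.6 | MPG | $O\Big(\frac{M}{(1-\gamma)^8\epsilon^4}\log^2\big(1+\frac{(1-\gamma)^{5/2}\epsilon}{\sqrt c}\big)\Big)$ |
| Theorem 3.3 | Potential game, uniform start | $\Omega\Big(\frac1{\epsilon^4}\log^2\big(1+\frac{\epsilon}{\sqrt c}\big)\Big)$ |

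**Contributions.** We answer the question for potential games, up to absolute constants, in Section 3.1. Section 3.2 proves the upper bound for all MPGs. It improves on the bound of [14] by a factor of order at least $n$ in every parameter regime, and it is polynomial whenever $\log(1/c)$ and the other parameters are. Section 3.3 shows that the $O(1/K)$ rate of [12] also holds with $\log^2(1/c)$ in place of $1/c$, at the cost of a higher power of the gap. Section 4 describes the games that attain the lower bound. Proofs not given in the text are in the appendices.

### 1.1 Related Literature

**Markov potential games.** Projected gradient methods have guarantees that do not involve $c$ but grow with the number of actions [6, 10]. For NPG, asymptotic convergence was studied in [8] and rates in [2, 12, 14]. The work [2] reduces the factor $n$ of [14] to $\sqrt n$ and retains $1/c$. For static games, Cen, Chen and Chi [5] already allow a step size that depends only on the range of the potential. Lemma 3.1 is a version of their ascent inequality.

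**Small probabilities in softmax methods.** Constants like $c$ go back to the single-agent analysis of Mei et al. [11]. In games, they have been avoided by changing the algorithm through a log-barrier [14], entropy regularization [5], or a projection that imposes a probability floor [7]. For the unmodified algorithm, Anagnostides et al. [3] proved exponential lower bounds in terms of the size of the game. Those bounds show that some parameter like $c$ is needed, but they do not determine the dependence on it.

## 2 Problem Formulation

We use the model of [12]. There are $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Policies are products $\pi(a|s)=\prod_i\pi_i(a_i|s)$. We write $V_i^\pi$ and $Q_i^\pi$ for the value functions of agent $i$, and $d_\rho^\pi$ for the discounted state visitation distribution. The marginalized advantage is
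$$\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q_i^\pi(s,a_i,a_{-i})-V_i^\pi(s).$$

**Definition 2.1.** The game is an MPG if there is a function $\phi(s,a)\in[0,\phi_{\max}]$ whose discounted value $\Phi^\pi$ satisfies
$$V_i^{\pi_i',\pi_{-i}}(s)-V_i^{\pi}(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^{\pi}(s)\qquad\text{for all } i,s,\pi,\pi_i'.$$

By [12, Lemma 3.4], $\bar A_i^\pi$ equals the marginalized advantage computed with $\phi$ as the reward. The corresponding action-value function $Q_\phi^\pi$ takes values in $[0,B]$, where $B=\phi_{\max}/(1-\gamma)$.

**Assumption 2.1.** As in [12, 14], $M:=\sup_\pi\max_s 1/d_\rho^\pi(s)$ is finite.

Starting from a policy with full support, independent NPG performs the update
$$\pi_i^{k+1}(a_i|s)\propto\pi_i^k(a_i|s)\exp\big(\beta\bar A_i^k(s,a_i)\big),\qquad \beta=\frac{\eta}{1-\gamma},\quad \bar A_i^k=\bar A_i^{\pi^k}.\tag{1}$$
Throughout, we assume
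$$0<\eta\le\frac{(1-\gamma)^2}{2\phi_{\max}},\qquad\text{equivalently}\qquad 0<\beta B\le\tfrac12.\tag{2}$$
This range includes the MPG step size of [12] and allows steps $\sqrt n$ times larger.

### 2.1 Optimality Conditions

Let $\text{NE-gap}(\pi)=\max_{i,\pi_i'}[V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)]$. A policy is an $\epsilon$-NE if this gap is at most $\epsilon$. The performance difference lemma [9] gives
$$\text{NE-gap}(\pi^k)\le G_k:=\frac1{1-\gamma}\max_{i,s,a_i}\bar A_i^k(s,a_i).\tag{3}$$

The best-response probabilities are
$$c^k=\min_{i,s}\pi_i^k\Big(\arg\max_{a_i}\bar A_i^k(s,a_i)\,\Big|\,s\Big),\qquad c_K=\min_{k<K}c^k.$$
The suboptimality gap $\delta_K$ is the least positive value of $\max_{a_i'}\bar A_i^k(s,a_i')-\bar A_i^k(s,a_i)$ over all $i,s,a_i$ and $k<K$.

For thresholds $\epsilon,c>0$, we will bound
$$\mathrm{Bad}(\epsilon,c)=\#\{k\ge0:\ G_k>\epsilon\ \text{ and }\ c^k\ge c\}.$$
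If $\inf_kc^k\ge c$, then by (3) all but $\mathrm{Bad}(\epsilon,c)$ iterates are $\epsilon$-NE.

## 3 Main Results

### 3.1 Warm-Up: Potential Games

A potential game is the case of one state and $\gamma=0$, so that $M=1$ and $\beta=\eta$. We first relate the gain in potential to the length of an update.

**Lemma 3.1.** *Let $u:\prod_i\mathcal A_i\to[0,B]$, let $\pi$ be a product distribution with full support, and put $A_i(a_i)=\mathbb E_\pi[u|a_i]-\mathbb E_\pi u$. Let $\pi_i^+\propto\pi_ie^{\beta A_i}$ with $0<\beta B\le1/2$, and put $\sigma^2=\mathrm{KL}(\pi^+\|\pi)+\mathrm{KL}(\pi\|\pi^+)$. Then*
$$\mathbb E_{\pi^+}u-\mathbb E_\pi u\ge\frac{\sigma^2}{3\beta},\qquad \sigma^2\ge e^{-1/2}\beta^2\sum_i\mathbb E_\pi A_i^2.$$

A best response with probability $c$ and advantage $\epsilon$ thus guarantees a gain of order $\eta c\epsilon^2$ in one step. This is the source of $1/c$ in earlier bounds.

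We instead follow the best response over many steps. Its advantage remains of order $\epsilon$ until the joint policy has moved a Hellinger distance of order $\epsilon$. Meanwhile its probability grows exponentially. The square root of that probability would increase by $\epsilon$ within about $(\eta\epsilon)^{-1}\log(1+\epsilon/\sqrt c)$ steps. So the joint policy must travel a distance of order $\epsilon$ in that time, and Lemma 3.1 converts this travel into potential.

The result is the following special case of Theorem 3.6.

**Theorem 3.2.** *In a potential game with $\phi_{\max}=1$ and $\eta\le1/2$,*
$$\mathrm{Bad}(\epsilon,c)\le\frac{1728}{\eta\epsilon^4}\log^2\Big(1+\frac{\epsilon}{\sqrt c}\Big).$$

This bound is sharp in $\epsilon$, $c$ and $\eta$ simultaneously.

**Theorem 3.3.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. For all $\epsilon,c\in(0,\epsilon_0]$ there is $n_0$ such that, for every $n\ge n_0$ and every $\eta\in(0,1/2]$, some $n$-agent game with a common reward in $[0,1]$ has an NPG trajectory from the uniform policy satisfying $\inf_{k\ge0}c^k\ge c$ and*
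$$\text{NE-gap}(\pi^k)>\epsilon\qquad\text{for every }\ k\le\frac{C_0}{\eta\epsilon^4}\log^2\Big(1+\frac{\epsilon}{\sqrt c}\Big).$$

The two theorems determine both the worst-case number of iterates that are not $\epsilon$-NE and the worst-case time to reach the first $\epsilon$-NE.

**The effect of $c$.** For $c\ge\epsilon^2$, the complexity is $\Theta(1/(\eta c\epsilon^2))$. For $c\le\epsilon^4$, it is $\Theta(\log^2(1/c)/(\eta\epsilon^4))$. In the latter regime, interaction squares the logarithm that a single agent pays. Theorem 3.2 also shows that an exponentially long delay, at inverse-polynomial accuracy and step size, requires a *doubly* exponentially small best-response probability.

### 3.2 General Markov Potential Games

Define the step length $\sigma_k\ge0$ by
$$\sigma_k^2=\max_s\Big[\mathrm{KL}\big(\pi^{k+1}(\cdot|s)\,\|\,\pi^k(\cdot|s)\big)+\mathrm{KL}\big(\pi^k(\cdot|s)\,\|\,\pi^{k+1}(\cdot|s)\big)\Big].$$
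Apply Lemma 3.1 at each state with $u=Q_\phi^{\pi^k}(s,\cdot)$. By the performance difference lemma,
$$\Phi^{\pi^{k+1}}(\rho)-\Phi^{\pi^k}(\rho)=\frac1{1-\gamma}\sum_sd_\rho^{\pi^{k+1}}(s)\big\langle\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s),Q_\phi^{\pi^k}(s,\cdot)\big\rangle\ge\frac{\sigma_k^2}{3\eta M}.$$
Summing over $k$ gives
$$\sum_{k\ge0}\sigma_k^2\le3\eta MB.\tag{4}$$

The next lemma shows that advantages can change only as fast as the policy travels.

**Lemma 3.4.** *For all $i,s,a_i$ and $l\ge k$,*
$$\big|\bar A_i^l(s,a_i)-\bar A_i^k(s,a_i)\big|\le\frac{3\phi_{\max}}{2(1-\gamma)^{3/2}}\sum_{j=k}^{l-1}\sigma_j.$$

In particular, losing half of an advantage $(1-\gamma)\epsilon$ requires a path of length at least
$$\kappa:=\frac{(1-\gamma)^{5/2}\epsilon}{3\phi_{\max}}.$$

**Lemma 3.5.** *If $G_k>\epsilon$ and $c^k\ge c$, then there is an integer $T\ge1$ such that*
$$\frac1T\sum_{j=k}^{k+T-1}\sigma_j\ge\underline\sigma:=\frac{\eta\epsilon\kappa}{8\log(1+\kappa/\sqrt c)}.$$

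**Theorem 3.6.** *In an MPG, under Assumption 2.1 and (2), for all $\epsilon,c>0$,*
$$\mathrm{Bad}(\epsilon,c)\le\frac{192M\phi_{\max}}{(1-\gamma)\eta\epsilon^2}\left(\frac{\log(1+\kappa/\sqrt c)}{\kappa}\right)^2.$$

*Proof.* Take the first index counted by $\mathrm{Bad}(\epsilon,c)$, together with the window supplied by Lemma 3.5. Repeat with the first counted index after that window, and continue in this way. The windows are disjoint and cover all counted indices.

By Cauchy–Schwarz, a window of length $T$ contributes at least $T\underline\sigma^2$ to the sum in (4). The total length of the windows is therefore at most $3\eta MB/\underline\sigma^2$, which is the stated bound. ∎

**Comparison of rates.** Since $\log(1+t)\le t$, the last factor in Theorem 3.6 never exceeds $1/c$. At the largest step size in (2), the theorem thus implies the bound $384M\phi_{\max}^2/((1-\gamma)^3c\epsilon^2)$. This is the complexity in [14, Theorem 5] without its factor $n$. For $c\ll\kappa^2$, the logarithm gives a further improvement.

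### 3.3 The Role of the Suboptimality Gap

Theorem 3.6 also yields ergodic bounds of the kind stated in [12]. Put
$$C_K=\frac{1728M\phi_{\max}^3}{(1-\gamma)^6\eta}\log^2\Big(1+\frac1{\sqrt{c_K}}\Big).$$

**Corollary 3.7.** *For every $K\ge1$,*
$$\frac1K\sum_{k<K}\text{NE-gap}(\pi^k)\le\min\left\{\frac43\Big(\frac{C_K}{K}\Big)^{1/4},\ \ \frac1K\left(\frac{10M\phi_{\max}}{\eta\delta_K}+\frac{11(1-\gamma)^3C_K}{\delta_K^3}\right)\right\}.$$

The second bound keeps the $O(1/K)$ rate of [12], and $c_K$ enters only through an additive squared logarithm.

The gap itself cannot be dropped from such a bound. Fix $c$, take $\epsilon\le\sqrt c$, and apply Theorem 3.3 with the static step size $\eta=1/(2\sqrt n)$ of [12]. The cumulative NE-gap is then $\Omega(\sqrt n/(c\epsilon))$. Since $\epsilon$ is arbitrary, no bound of the form $\sqrt n\,C(c)/K$ holds for all potential games.

## 4 The Hard Instances

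The proof of Theorem 3.6 shows what a hard instance must do. Some agent must always have a rare, profitable action, and that action must stop being profitable before it becomes likely. Yet the other agents may spend only a bounded amount of potential in total. They must therefore move slowly while turning repeatedly, on the small scale $\max\{\epsilon,\sqrt c\}$.

The difficulty is that expected rewards are smooth functions of the policy, so such small-scale oscillations cannot be written directly into a bounded reward. We generate them dynamically, with four kinds of agents.

1. **The clock** is a population whose mean action moves slowly up a long ramp. It supplies the potential.
2. **The gears** are populations whose mean actions move on circles. Each gear drives a smaller one at twice its own frequency, through a cubic interaction. The radii are chosen so that the interaction coefficients are summable.
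3. **The observers** each have a rare action whose advantage depends on the angle of the fastest gear. Their phases are evenly spaced, so one of them always has a profitable deviation.
4. **The switch** consists of two agents near the unstable equilibrium of a coordination game. When they finally coordinate, all other agents freeze. This keeps $c^k\ge c$ for all time.

Long shallow ramps are familiar from lower bounds for gradient descent [4]. Quadratic cascades, and delays triggered by an exponentially small seed, appear in a different setting in Tao's work on averaged fluid equations [13]. Appendix C gives the construction and its proof.

## 5 Conclusion and Discussion

We have determined the worst-case complexity of independent NPG in potential games in terms of accuracy, step size and best-response probability. Linear dependence on $1/c$ is necessary down to $c\approx\epsilon^2$ and gives way to a squared logarithm below that point.

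The lower bound has limitations. Its games have very many agents, are finely tuned, and do not have isolated stationary points. Better bounds may hold for a fixed number of agents or for perturbed rewards. The construction is also static, so it does not show that the dependence on $M$ and $1-\gamma$ in Theorem 3.6 is optimal. Finally, all results assume exact policy evaluation.

## Appendix A. Proof for Potential Games in Section 3.1

*Proof of Lemma 3.1.* Let $S(a)=\sum_iA_i(a_i)$. For $t\in[0,\beta]$, let $\mathbb E_t$ denote expectation under the product distribution proportional to $\pi e^{tS}$. Define
$$g(t)=\mathbb E_tu,\qquad m(t)=\mathbb E_tS,\qquad w(t)=m'(t)=\sum_i\mathrm{Var}_t(A_i).$$
Then $m(0)=0$ and $\sigma^2=\beta m(\beta)=\beta\int_0^\beta w$.

Each $A_i$ takes values in an interval of length $B$. Hence
$$|w'|=\Big|\sum_i\mathbb E_t(A_i-\mathbb E_tA_i)^3\Big|\le Bw,$$
and so $w(t)\le e^{1/2}w(t')$ for all $t,t'\in[0,\beta]$. Since $w(0)=\sum_i\mathbb E_\pi A_i^2$, the second inequality of the lemma follows.

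For the first, note that
$$g'(0)=\mathrm{Cov}_\pi(u,S)=w(0),\qquad g''=\mathbb E_t[(u-g)(S-m)^2]\ge-Bw.$$
Thus $(g-m)'(0)=0$ and $(g-m)''\ge-2Bw$. Taylor's formula gives
$$g(\beta)-g(0)\ge m(\beta)-2B\int_0^\beta(\beta-t)w(t)\,dt.$$
The last integral equals $\int_0^\beta tw(\beta-t)\,dt$, so it is at most $2\int_0^\beta tw(t)\,dt$. Since $\int_0^\beta(\beta-t)w+\int_0^\beta tw=\beta m(\beta)$, it is at most $\frac23\beta m(\beta)$. Using $\beta B\le1/2$, we obtain $g(\beta)-g(0)\ge m(\beta)/3=\sigma^2/(3\beta)$. ∎

## Appendix B. Proofs for Markov Potential Games in Sections 3.2 and 3.3

*Proof of Lemma 3.4.* Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, which is an upper bound on total variation distance. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ and the triangle inequality give
$$D:=\max_sh\big(\pi^k(\cdot|s),\pi^l(\cdot|s)\big)\le\frac12\sum_{j=k}^{l-1}\sigma_j.$$

At every state, the affinity $\sum_a\sqrt{\pi^k(a|s)\pi^l(a|s)}$ is at least $1-D^2/2$. From a common initial state, the two laws of the first $t+1$ state-action pairs therefore have affinity at least $(1-D^2/2)^{t+1}\ge1-(t+1)D^2/2$. Their total variation distance is at most $\sqrt{t+1}\,D$. By Jensen's inequality,
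$$\|\Phi^{\pi^l}-\Phi^{\pi^k}\|_\infty\le\phi_{\max}D\sum_{t\ge0}\gamma^t\sqrt{t+1}\le\frac{BD}{\sqrt{1-\gamma}}.$$

By the Bellman equation, the same bound holds for $Q_\phi$. Changing $\pi_{-i}$ in the marginalization contributes at most $BD$. The advantage therefore changes by at most $3BD/\sqrt{1-\gamma}$. ∎

*Proof of Lemma 3.5.* Since advantages are at most $B$, the hypothesis gives $(1-\gamma)\epsilon<B$. Hence $\kappa\le1/3$ and $x:=\eta\epsilon/4\le1/8$.

Choose $(i,s)$ attaining the maximum in $G_k$, and let $\mathcal A^*$ be its set of maximizing actions at time $k$. Keep this set fixed, and write
$$p_j=\pi_i^{k+j}(\mathcal A^*|s),\qquad L_j=\sigma_k+\dots+\sigma_{k+j-1}.$$
We claim that
$$L_j\le\kappa\quad\Longrightarrow\quad\sigma_{k+j}\ge\sqrt c\,\big(e^{(j+1)x}-e^{jx}\big).\tag{5}$$

Suppose $L_j\le\kappa$. By Lemma 3.4, every action in $\mathcal A^*$ has advantage at least $(1-\gamma)\epsilon/2=2x/\beta$ at times $k,\dots,k+j$. Advantages have mean zero, so the logarithm of the normalizing constant in (1) at time $l$ is
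$$\mathrm{KL}\big(\pi_i^l(\cdot|s)\,\|\,\pi_i^{l+1}(\cdot|s)\big)\le\sigma_l^2.$$
Consequently $p_j\ge c\exp(2jx-L_j^2)\ge c\exp(2jx-1/9)$. The second inequality of Lemma 3.1 now gives
$$\sigma_{k+j}\ge2xe^{-1/4}\sqrt{p_j}\ge1.4\,x\sqrt c\,e^{jx}\ge(e^x-1)\sqrt c\,e^{jx}.$$
This proves (5).

Put $T_0=x^{-1}\log(1+\kappa/\sqrt c)$, so that $\underline\sigma=\kappa/(2T_0)$.

If $T_0\ge1$, take $T=\lceil T_0\rceil\le2T_0$. If $L_T<\kappa$, then summing (5) would give $L_T\ge\sqrt c(e^{Tx}-1)\ge\kappa$, a contradiction. Hence $L_T/T\ge\underline\sigma$.

If $T_0<1$, take $T=1$. By (5) with $j=0$ and convexity,
$$\sigma_k\ge\sqrt c(e^x-1)\ge\frac{\sqrt c(e^{T_0x}-1)}{T_0}=\frac{\kappa}{T_0}.\qquad∎$$

*Proof of Corollary 3.7.* We have $\kappa\le1/3$ whenever some $G_k$ exceeds $\epsilon$. Theorem 3.6 therefore gives
$$\#\{k<K:G_k>\epsilon\}\le C_K/\epsilon^4\qquad\text{for every }\epsilon>0.\tag{6}$$
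Integrating $\min\{1,C_K/(K\epsilon^4)\}$ over $\epsilon$ proves the first bound.

For the second, fix $i,s,k$ and let $Y=\max_a\bar A_i^k(s,a)-\bar A_i^k(s,a_i)$ with $a_i\sim\pi_i^k(\cdot|s)$. Then $\mathbb EY=\max_a\bar A_i^k(s,a)$, and every nonzero value of $Y$ is at least $\delta_K$.

If $c^k\ge1/2$, Cauchy–Schwarz gives $\mathrm{Var}(Y)\ge\frac12\mathbb EY^2\ge\frac12\delta_K\mathbb EY$. By Lemma 3.1,
$$(1-\gamma)G_k\le\frac{2e^{1/2}\sigma_k^2}{\beta^2\delta_K}.$$
By (4), these indices contribute at most $10M\phi_{\max}/(\eta\delta_K)$ to $\sum_{k<K}G_k$.

If $c^k<1/2$, then $\mathbb EY>\delta_K/2$ for some $(i,s)$, so $G_k>\epsilon_1:=\delta_K/(2(1-\gamma))$. By (6), these indices contribute at most
$$\frac{C_K}{\epsilon_1^3}+\int_{\epsilon_1}^\infty\frac{C_K}{\epsilon^4}\,d\epsilon\le\frac{11(1-\gamma)^3C_K}{\delta_K^3}.\qquad∎$$

## Appendix C. Proof of Theorem 3.3

We first construct an idealized system that oscillates forever. We then realize a long segment of its orbit in a finite game.

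Throughout, $q$ is a large absolute integer. Constants in $O(\cdot)$ are absolute and do not depend on $q$. We fix $q$ first and then take $\epsilon_0$ sufficiently small in terms of $q$.

### C.1 Parameters

Set
$$\ell=\max\{\epsilon,\sqrt c\},\quad\Lambda=\log\Big(e+\frac\epsilon{\sqrt c}\Big),\quad N=\Big\lfloor\frac{\Lambda}{10q\eta\epsilon}\Big\rfloor,\quad\vartheta=\frac{2\pi}q,\quad\omega=\frac{\vartheta}{\eta N}.$$
For small $\epsilon_0$ we have $N\ge1$, and hence $20\pi\epsilon/\Lambda\le\omega\le40\pi\epsilon/\Lambda$.

The gears have radii $\varrho_j=q^2\ell(3/2)^j$ for $0\le j\le J$, where $J\ge0$ is defined by
$$\frac1{2q}<2^J\varrho_0\le\frac1q.$$
Gear $j$ will turn through the angle $\vartheta2^{-j}$ every $N$ steps. Also set
$$T=4\omega\varrho_0^2,\qquad v=360\pi\,2^{-J}\epsilon/\Lambda,\qquad y_*=\log c+2+\Lambda/2.$$
These definitions give
$$2^JT\le4\cdot2^{-J}\omega,\qquad9\cdot2^{-J}\omega\le v\le18\cdot2^{-J}\omega,\qquad v=O(q^3\epsilon\ell/\Lambda).\tag{7}$$

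Write $p(y)=1/(1+e^{-y})$. Since $\Lambda\le e^{\Lambda/2}$ and $ce^{2\Lambda}=(e\sqrt c+\epsilon)^2$,
$$y\le y_*+\Lambda+1\quad\Longrightarrow\quad p(y)\le e^3ce^{3\Lambda/2}=O(\ell^2/\Lambda).\tag{8}$$

### C.2 The Idealized System

The variables are a clock $x\in\mathbb R$, gears $z_0,\dots,z_J\in\mathbb C$, and observer log-odds $y_m\in\mathbb R$ for $m\in\mathbb Z/q\mathbb Z$. Let $p_m=p(y_m)$, and let $\psi_b(z)=z^be^{-|z|^2/4}$ for $b=1,2$. For parameters $\tau_j\in\mathbb C$, define
$$\Psi=\sum_{j<J}\frac{\mathrm{Re}\big[\tau_j\overline{\psi_1(z_j)}\,\psi_2(z_{j+1})\big]}{\varrho_j\varrho_{j+1}^2}+\frac{\mathrm{Re}\big[\tau_J\overline{\psi_1(z_J)}\,e^{\mathrm ix}\big]}{\varrho_J}+\frac{4\epsilon}{\varrho_0}\sum_mp_m\mathrm{Re}\big[e^{-\mathrm im\vartheta}\psi_1(z_0)\big].\tag{9}$$
With a further parameter $F\in\mathbb R$, the iteration is
$$(x,z,y)\mapsto(x,z,y)+\eta\,\mathcal F(x,z,y),\qquad\mathcal F=\big(F+\partial_x\Psi,\ (\nabla_{z_j}\Psi)_j,\ (\partial_{p_m}\Psi)_m\big).\tag{10}$$
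Here $\nabla_z=\partial_{\mathrm{Re}\,z}+\mathrm i\,\partial_{\mathrm{Im}\,z}$.

**Lemma C.1.** *There are parameters with $|\tau_j|\le2^jT$ and $|F|\le v$, and an initial vector $y^0$, such that the orbit of (10) from $x^0=0$, $z_j^0=\varrho_j$ satisfies, for every $k\ge0$,*
$$|x^k|\le1+v\eta k,\qquad0.9\le\frac{|z_j^k|}{\varrho_j}\le1.1,\qquad|y_m^k-y_*|\le\frac\Lambda2,\qquad\max_m\partial_{p_m}\Psi\ge3\epsilon.$$

*Proof.* The function $\Psi$ is invariant under the map
$$\mathcal R:(x,z_j,y_m)\mapsto\big(x+\vartheta2^{-J},\ e^{\mathrm i\vartheta2^{-j}}z_j,\ y_{m-1}\big),$$
and (10) commutes with $\mathcal R$. We will make the state after $N$ steps equal to $\mathcal R$ applied to the initial state. To do so, we apply Brouwer's theorem on the compact convex set
$$\mathcal D=\big\{(\tau,F,y^0):\ |\tau_j|\le2^jT,\ \ |F|\le v,\ \ |y_m^0-y_*|\le\Lambda/2\big\}.$$

*Step 1: bounds for the first $N$ steps.* Fix a point of $\mathcal D$. Suppose that $|z_j|\le\frac54\varrho_j$ for all $j$ up to the current step. Then $|\partial_{p_m}\Psi|\le5\epsilon$, so each $y_m$ has moved by at most
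$$5\epsilon\eta N\le\frac{\Lambda}{2q}.\tag{11}$$
By (8), the observers contribute $O(q\epsilon\ell^2/\Lambda)=O(T/q^3)$ to $\varrho_0\nabla_{z_0}\Psi$. Differentiating the remaining terms of (9) gives
$$\varrho_j|\nabla_{z_j}\Psi|=O(2^jT),\qquad|\partial_x\Psi|\le\tfrac54\,2^JT.$$

Put $e_j=(8/9)^j/q$. Since $\eta N2^jT/\varrho_j^2=8\pi e_j$, summing the increments and using (7) yields
$$|z_j^k/\varrho_j-1|=O(e_j),\qquad|x^k|=O(\vartheta2^{-J})=O(e_J).\tag{12}$$
For large $q$, both bounds are below $0.1$. By induction, (11) and (12) hold for all $k\le N$.

*Step 2: the leading terms.* We have $\nabla_z\mathrm{Re}[a\bar z]=a$ and $\nabla_z\mathrm{Re}[az^2]=2\overline{az}$. The Gaussian factors in the terms containing $z_j$ cause relative errors $O(\varrho_j^2)$. With $\tau_{-1}=0$, it follows from (12) that
$$\varrho_j\nabla_{z_j}\Psi=\tau_j+2\overline{\tau_{j-1}}+O\big((e_j+\varrho_j^2)2^jT\big)$$
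at each of the first $N$ steps.

Define continuous functions $b_j$ on $\mathcal D$ by
$$\frac{\varrho_j}{\eta N}\big(z_j^N-e^{\mathrm i\vartheta2^{-j}}\varrho_j\big)=\tau_j+2\overline{\tau_{j-1}}-b_j.\tag{13}$$
Then $|b_j|\le\omega2^{-j}\varrho_j^2+O((e_j+\varrho_j^2)2^jT)$. Since $\sum_j(e_j+\varrho_j^2)=O(1/q)$, for large $q$ we obtain
$$\sum_j2^{-j}|b_j|\le\omega\varrho_0^2\sum_{j\ge0}(9/16)^j+O(T/q)=\tfrac47T+O(T/q)\le T.\tag{14}$$

*Step 3: the fixed point.* Let $\Delta_m=y_m^N-y_m^0$. Define a continuous map on $\mathcal D$ by setting $\tau'_{-1}=0$ and
$$\tau_j'=b_j-2\overline{\tau_{j-1}'},\qquad F'=2^{-J}\omega-\frac1N\sum_{k<N}\partial_x\Psi(x^k,z^k,y^k),\qquad y_m'=y_*-\sum_{l=1}^m\Delta_l$$
for $0\le j\le J$ and $0\le m<q$.

By (14), $|\tau_j'|\le2^jT$. By (7), $|F'|\le6\cdot2^{-J}\omega\le v$. By (11), $|y_m'-y_*|\le(q-1)\Lambda/(2q)$. The map thus sends $\mathcal D$ into itself and has a fixed point.

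At that point, (13) gives $z_j^N=e^{\mathrm i\vartheta2^{-j}}\varrho_j$, and the equation for $F$ gives $x^N=\vartheta2^{-J}$. We also have $y_m^N=y_{m-1}^0$ for $1\le m<q$. The same holds for $m=0$, because $\sum_me^{-\mathrm im\vartheta}=0$ implies $\sum_m\Delta_m=0$.

Hence advancing the orbit by $N$ steps always applies $\mathcal R$. The first three assertions follow from (11), (12) and the bound on $y_m'$. Finally, for large $q$,
$$\max_m\partial_{p_m}\Psi\ge\frac{4\epsilon}{\varrho_0}|\psi_1(z_0)|\cos(\pi/q)\ge3\epsilon.\qquad∎$$

Fix these parameters. The absolute values of the coefficients in (9) sum to
$$O\Big(\frac{\omega}{\varrho_0}\sum_{j\ge0}(16/27)^j+\omega2^J\varrho_0+\frac{q\epsilon}{\varrho_0}\Big)=O(1/q).\tag{15}$$
Each term involves at most four real variables. Apart from its coefficient, it has bounded derivatives up to order two. We may also assume $v\le1/q$. For large $q$, the field $\mathcal F$ is therefore bounded by $1/100$ and globally $1/100$-Lipschitz, in the maximum norm on real coordinates.

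### C.3 The Finite Game

Put
$$R=\frac1{qv},\qquad H=\frac{R^2}{100},\qquad\nu=e^{-H}.$$
Since $q$ is now fixed, (7) gives an absolute constant $C_0>0$ with
$$H\ge C_0\frac{\Lambda^2}{\epsilon^2\ell^2}\ge\frac{C_0}{\epsilon^4}\log^2\Big(1+\frac\epsilon{\sqrt c}\Big).\tag{16}$$
The second inequality is immediate if $\ell=\epsilon$. If $\ell=\sqrt c$, it follows from $\Lambda\ge1$ and $\log(1+t)\le t$. By decreasing $\epsilon_0$, we ensure that $R\ge10$, $\nu\le1/8$ and $3e^{-2H/3}\le\epsilon$.

**Clock and gears.** Let $\xi$ list the $2J+3$ real coordinates of $(x,z)$. For each coordinate $\xi_l$, introduce a block of $d$ agents with actions $\pm1$, and define
$$\Xi_l=\xi_l^0+\frac1{\sqrt d}\sum_{i\text{ in block }l}a_i.$$
Write $\Xi=(X,Z_0,\dots,Z_J)$, with $Z_j$ complex.

**Observers.** Observer $m$ chooses $o_m\in\{0,1\}$. We give it several identical copies of each action, so that its log-odds under the uniform policy are within $\nu/10$ of $y_m^0$. Under NPG, the total probabilities of the two types evolve exactly as for two actions. All copies of a best response are best responses.

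**Rewards.** Obtain a function $f(\Xi,o)$ from (9) by the substitutions
$$\psi_b(z_j)\to2^{b+1}Z_j^be^{-|Z_j|^2/2},\qquad e^{\mathrm ix}\to e^{1/2}e^{\mathrm iX},\qquad p_m\to o_m,$$
and then add the ramp $F\max\{-R,\min\{X,R\}\}$. By (15) and $|F|R\le1/q$, we have $|f|\le1/100$ for large $q$.

Add two switch agents with actions $s_1,s_2\in\{0,1\}$. The common reward is
$$\phi=\tfrac34+\nu(s_1+s_2)+\mathbf 1\{s_1\ne s_2\}\big(2f-\tfrac12\big)\in[0,1].$$
Agents with a single action can be added to reach any larger $n$.

By symmetry, the agents of a block always share a policy. Parametrize it by $\xi_l$, where
$$\pi_i(\pm1)\propto\exp(\pm u_l/\sqrt d),\qquad u_l=\xi_l-\xi_l^0.$$
In the coordinates $(\xi,y)$, let $\eta\mathcal F_d$ denote the NPG increment that the reward $f$ would produce.

**Lemma C.2.** *There is $d\ge100R^2$, depending only on $\epsilon$ and $c$, such that $\|\mathcal F_d-\mathcal F\|_\infty\le\nu/20$ on the region*
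$$\mathcal K=\{|x|\le R/2,\ |z_j|\le1\text{ for all }j\}.$$

*Proof.* Let $D_l$ be the difference between the expected rewards of $+1$ and $-1$ for an agent in block $l$. The update changes $u_l$ by $\eta\sqrt dD_l/2$. On the other hand,
$$\mathrm{Cov}(f,\Xi_l)=\partial_{u_l}\mathbb Ef=\frac{\sqrt d\,D_l}{2\cosh^2(u_l/\sqrt d)}.$$
The $\xi_l$-component of $\mathcal F_d$ is therefore $\cosh^2(u_l/\sqrt d)\,\mathrm{Cov}(f,\Xi_l)$. Its $y_m$-component is $\partial_{p_m}\mathbb Ef$.

Let $d\to\infty$ along any convergent sequence of values of $(\xi,p)$. By the central limit theorem, $\Xi$ converges in law to $\xi+\Gamma$, where $\Gamma$ is standard Gaussian. The second moments of $\Xi$ are bounded, and $f$ is bounded and continuous, so the expectations and covariances converge. Moreover,
$$\mathrm{Cov}(f(\xi+\Gamma,o),\Gamma_l)=\partial_{\xi_l}\mathbb Ef(\xi+\Gamma,o).$$
Thus $\mathcal F_d$ converges to the gradient of $\mathbb Ef(\xi+\Gamma,o)$ in $(\xi,p)$. By compactness, the convergence is uniform on $\mathcal K$. It is also uniform in $\eta$, because $f$ is a combination, with bounded coefficients, of finitely many functions that depend only on $\epsilon$ and $c$.

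For standard planar and real Gaussians respectively, completing the square gives
$$\mathbb E\big[2^{b+1}(z+\Gamma)^be^{-|z+\Gamma|^2/2}\big]=\psi_b(z),\qquad\mathbb E\big[e^{1/2}e^{\mathrm i(x+\Gamma)}\big]=e^{\mathrm ix}.$$
The factors in each term of $f$ are independent. The limiting field is therefore $\mathcal F$, except that $F$ is multiplied by $\Pr(|x+\Gamma|<R)$. On $\mathcal K$, this changes it by at most $2ve^{-R^2/8}\le\nu/40$. Taking $d$ large completes the proof. ∎

### C.4 Analysis of the Trajectory

Run NPG from the uniform policy.

**The switch.** The two switch agents share the log-odds $w_k$ of action $1$. They satisfy
$$w_0=0,\qquad w_{k+1}=w_k+\eta\Big(\nu+\big(\tfrac12-2\mathbb E_{\pi^k}f\big)\tanh(w_k/2)\Big).$$
Since $|f|\le1/100$, we have $w_k\ge0$ and
$$\nu+\tfrac15\min\{w_k,1\}\le\frac{w_{k+1}-w_k}\eta\le\nu+\tfrac13w_k.\tag{17}$$
Action $1$ is thus always their best response, and it always has probability at least $1/2$.

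Let $K_1$ be the first index with $w_{K_1}>1$. Solving the two inequalities in (17) gives
$$5\nu(e^{\eta k/6}-1)\le w_k\le3\nu e^{\eta k/3}\qquad(k\le K_1).$$
It follows that
$$\eta K_1\le7H,\qquad w_{K_1}\le\tfrac54,\qquad w_k\le3e^{-2H/3}\le\epsilon\ \text{ whenever }\eta k\le H.\tag{18}$$

**Tracking the ideal orbit.** The remaining coordinates move by $\eta\chi_k\mathcal F_d$, where
$$\chi_k=2\Pr(s_1\ne s_2)=\cosh^{-2}(w_k/2),\qquad0\le1-\chi_k\le w_k.$$
Let $E_k$ be their maximum-norm distance from the orbit in Lemma C.1. We claim that
$$E_k\le\frac{w_k+\nu}{10}\qquad(k\le K_1).\tag{19}$$

This holds at $k=0$. Suppose it holds at some $k<K_1$. Then $E_k\le1/5$, so the actual state satisfies $|x|\le2+7Hv\le R/2$ and $|z_j|\le1$. It therefore lies in $\mathcal K$. By Lemma C.2 and the bounds on $\mathcal F$,
$$E_{k+1}\le E_k+\eta\Big(\frac{E_k}{100}+\frac{w_k}{100}+\frac\nu{20}\Big)\le\frac{w_k+\nu}{10}+\frac\eta{10}\Big(\frac{w_k}5+\nu\Big).$$
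By (17), the right side is at most $(w_{k+1}+\nu)/10$. This proves (19).

**The gap stays above $\epsilon$.** Let $\eta k\le H$. By (18) and (19), we have $k<K_1$, $E_k\le\epsilon$ and $\chi_k\ge1-\epsilon$. By Lemmas C.1 and C.2, some observer prefers action $1$ to action $0$ by at least
$$(1-\epsilon)\Big(3\epsilon-\frac{E_k}{100}-\frac\nu{20}\Big)>2\epsilon.$$
By (8), it plays action $1$ with probability at most $1/2$. Hence $\text{NE-gap}(\pi^k)>\epsilon$. In view of (16), this covers the range of $k$ in the theorem.

**Best responses never have probability below $c$.** Up to time $K_1$, every observer has log-odds within $\Lambda/2+1/5$ of $y_*$. Every block agent has log-odds of absolute value at most $2R/\sqrt d\le1/5$.

After that time, (17) gives $w_{K_1+j}\ge1+\eta j/5$. Since $\chi_k\le4e^{-w_k}$,
$$\sum_{k\ge K_1}\eta\chi_k\le\frac{4\eta}{e(1-e^{-\eta/5})}\le8.$$
The log-odds of any observer or block agent therefore change by at most $16\max|f|<1/5$ during the rest of the trajectory.

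So block agents always give both actions probability at least $1/3$. Observer log-odds always lie in $[\log c+1,\ y_*+\Lambda+1]$, so by (8) their probabilities of action $1$ lie in $[c,1/2]$. Together with the bound for the switch agents, this gives $c^k\ge c$ for every $k\ge0$. ∎
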